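# 1-Bit Minwise Hashing and SimHash for Three-Way Similarities: Optimal Sample Sizes at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, König and Gui showed that 2-bit minwise hashing estimates the 3-way **resemblance** of sparse sets to a fixed accuracy from a constant number of samples. They also concluded that 1-bit minwise hashing and random projections carry only pairwise information. We show that both sketches do reveal 3-way resemblance to an estimator that knows their random seeds, and we determine the cost up to constant factors. Consider sets of known sizes between $f$ and $2f$ in a universe of size $D\ge125f$, and a fixed additive error below $1/8$. The optimal number of samples is

$$\Theta\Big(\min\big\{(D/f)^2,\ f\log(1+\sqrt D/f)\big\}\Big)$$

for 1-bit minwise hashing, and $\Theta\big(f\log(1+(D/f^2)^{1/3})\big)$ for Gaussian simhash. The worst cases over $f$ are $\Theta(D^{1/2})$ and $\Theta(D^{2/3})$. The first formula holds for every fixed number $m\ge3$ of sets when $D\ge5^mf$. The second lower bound holds for any quantizer of the projected values that keeps at most a small constant times $f\log(D/f)$ bits.

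## 1 Introduction

Large collections of sets are often kept only as short fingerprints. Two standard choices store one bit per sample: **1-bit minwise hashing** [1, 8] and **simhash** [2]. Both were designed to compare pairs. Many tasks, such as counting word co-occurrences or finding groups of duplicates, concern three or more sets. This paper asks how long the one-bit fingerprints must be to serve those tasks.

### 1.1 Two Obstacles to Using One Bit

Li, König and Gui [9] estimate 3-way resemblance from the lowest $b\ge2$ bits of each minimum. They point out two obstacles to using less.

**The lowest bit of the minimum.** For $b=1$ and sparse data, the probability that three hashed values agree depends only on the three pairwise resemblances. From this, [9] concludes that $b\ge2$ is necessary.

**Random projections.** Gaussian projections of three vectors are jointly normal, so their distribution depends only on the pairwise inner products.

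Both arguments concern the stored values alone. However, the permutations or the projection matrix must also be kept, since they are needed to hash new sets. An estimator may use them, and then neither argument applies.

### 1.2 Prior Work

Pagh, Stöckel and Woodruff [10] prove space lower bounds for arbitrary summaries of set intersections. At fixed additive accuracy for resemblance, such general bounds cannot grow with $D$, so they do not separate $b=1$ from $b=2$. We know of no earlier bound for 3-way estimation from either one-bit sketch with known seeds.

We borrow several ideas from high-dimensional statistics.

- Dicker [4] and Kong and Valiant [7] estimate the signal strength in a $D$-dimensional regression from $O(\sqrt D)$ samples, using inner products between independent samples. Section 3.1 adapts this idea to permutations.
- Counting the coordinates whose scores pass a threshold, and bounding a likelihood ratio by its second moment, are standard in sparse detection. See Ingster, Tsybakov and Verzelen [6] for regression, and Coja-Oghlan et al. [3] for group testing.
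- The linear estimate of a vector from its one-bit projections appears in Plan and Vershynin [11].
- Reeves [12] compares the law of Gaussian projections, given the matrix, with a fixed Gaussian law. Section 6 instead compares with the projections of a uniformly rotated input. Together with a multiplicative form of Lindeberg's replacement method, this takes the lower bound past $\sqrt D$.

### 1.3 Notation

Fix an integer $m\ge3$ and an accuracy $0<\varepsilon<1/8$. Let $S_1,\dots,S_m\subseteq\Omega=\{0,\dots,D-1\}$ and $f_i=|S_i|$. **Throughout, $f$ is a positive integer and**

$$f\le f_i\le 2f,\qquad r=f/D\le5^{-m}. \tag{1}$$

For nonempty $A\subseteq[m]$, put $S_A=\bigcup_{i\in A}S_i$ and $u_A=|S_A|/D$. The resemblance is

$$R=\frac{|S_1\cap\dots\cap S_m|}{|S_1\cup\dots\cup S_m|}=\frac{\sum_{A\neq\emptyset}(-1)^{|A|+1}|S_A|}{|S_{[m]}|}. \tag{2}$$

A sample consists of a seed and one bit $y_i$ for each set.

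- In **1-bit minwise hashing**, the seed is a uniform permutation $\pi$ of $\Omega$. We put $z_i=\min\pi(S_i)$ and $y_i=(-1)^{z_i}$.
- In **simhash**, the seed is $g\sim N(0,I_D)$, and $y_i=\operatorname{sign}\langle g,1_{S_i}\rangle$.

An estimator receives $D$, $f$, the $f_i$, and $k$ independent samples with their seeds. It is **accurate** if $\Pr(|\hat R-R|\le\varepsilon)\ge2/3$ for all sets satisfying (1). Let $k_{\rm min}$ and $k_{\rm sim}$ be the least $k$ for which the respective sketch has an accurate estimator.

Implied constants may depend on $m$ and $\varepsilon$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

### 1.4 Our Main Contributions

**Theorem 1.** *For fixed $m\ge3$ and $\varepsilon<1/8$, under (1),*

$$k_{\rm min}=\Theta\Big(\min\big\{(D/f)^2,\ f\log(1+\sqrt D/f)\big\}\Big).$$

**Theorem 2.** *For $m=3$ and fixed $\varepsilon<1/8$, under (1),*

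$$k_{\rm sim}=\Theta\Big(f\log\big(1+(D/f^2)^{1/3}\big)\Big).$$

Table 1: Optimal sample sizes for 3-way resemblance, up to constant factors.

| Set size | 1-bit minwise hashing | Simhash |
|---|---|---|
| $f\le D^{1/2}$ | $f\log(2D/f^2)$ | $f\log(2D/f^2)$ |
| $D^{1/2}\le f\le D^{3/4}$ | $D^{1/2}$ | $(Df)^{1/3}$ |
| $f\ge D^{3/4}$ | $(D/f)^2$ | $(Df)^{1/3}$ |

Three consequences follow.

- One bit per sample suffices. When $f\gg\sqrt D$, it suffices with far fewer samples than the sets have elements.
- The second bit in [9] can save a factor of order $\sqrt D$, whatever estimator is used for $b=1$.
- The two one-bit sketches are equivalent for $f\le\sqrt D$. Beyond that size, minwise hashing is better by a growing factor.

The simhash lower bound is a special case of the following theorem. Let $X$ be the $D\times3$ matrix with columns $1_{S_i}$, and let $G$ be a $k\times D$ standard Gaussian matrix.

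**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $m=3$ and $\varepsilon<1/8$, and assume (1). Let $M\in\{0,1\}^B$ be any measurable function of $GX$, $GG^{\mathsf T}$, and independent randomness $\omega$. If*

$$k\le cf\log\big(1+(D/f^2)^{1/3}\big)\quad\text{and}\quad B\le cf\log(D/f),$$

*then no estimator based on $(G,\omega,M)$ is accurate.*

Both thresholds in Theorem 3 are optimal up to constants. Our lower bounds allow unlimited computation, and the estimators for Theorems 1 and 2 run in time polynomial in $D$. Algorithm 1 attains the $\sqrt D$ entry of Table 1.

---

**Algorithm 1** Estimating resemblance from 1-bit minwise hashing when $f\le D^{3/4}$.

**Input:** Two independent batches of $k$ samples, and a small constant $\eta>0$. Put $L=2\lceil\eta D/f\rceil$.

**For each nonempty $A\subseteq[m]$:**

1. For each sample, form a vector $V\in\mathbb R^\Omega$. If the bits $y_i$, $i\in A$, are not all equal, set $V=0$. If they all equal $y$, set
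$$V(x)=1-\frac{2D}{L}\,1\{\pi(x)<L,\ (-1)^{\pi(x)}\ne y\}.$$
2. Let $\bar V,\bar V'$ be the two batch averages. Let $\hat p$ be the fraction of samples in which those bits are all equal.
3. Estimate $|S_A|$ by $\langle\bar V,\bar V'\rangle/\hat p^2$.

**Output:** The value of (2) at these estimates.

---

## 2 The Basic Probability Analysis

Let $\mu_A=E\prod_{i\in A}y_i$ for 1-bit minwise hashing. Let $\nu_A$ be the probability that every value occurs an even number of times in $(z_i)_{i\in A}$. Thus $\nu_A=0$ when $|A|$ is odd, and $\nu_{\{i,j\}}$ is the resemblance of $S_i$ and $S_j$.

**Lemma 1.** *For nonempty $A$, we have $|\mu_A-\nu_A|\le u_A$. Consequently,*

$$\Pr(z_i\text{ is even for all }i\in A)\ge2^{-m-1}. \tag{3}$$

*Proof.* Let $n=|S_A|$, and condition on the relative order of $S_A$ under $\pi$. Let $g_0,\dots,g_n$ count the other elements before, between and after these $n$ elements. The gaps are uniform over the nonnegative integer vectors with sum $D-n$. Each gap is therefore zero with probability $\Pr(g_0=0)=u_A$.

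The order determines whether every minimum occurs an even number of times. If so, the product $\chi=\prod_{i\in A}y_i$ equals 1. Otherwise, let $t\in[n]$ be the largest rank attained by an odd number of the minima. Moving one unit from $g_{t-1}$ to $g_n$ is a bijection from $\{g_{t-1}>0\}$ to $\{g_n>0\}$ that reverses $\chi$. Hence

$$2E\chi=E[\chi;\,g_{t-1}=0]+E[\chi;\,g_n=0],$$

and $|E\chi|\le u_A$. Averaging over the order proves the first claim.

The probability in (3) equals $2^{-|A|}\sum_{A'\subseteq A}\mu_{A'}$, where $\mu_\emptyset=1$. This is at least $2^{-m}-u_A$. Finally, $u_A\le2m5^{-m}\le2^{-m-1}$. ∎

The denominator in (2) is at least $f$. To obtain an accurate estimator, it is therefore enough to solve the following **union task** for a small constant $\delta=\delta(m,\varepsilon)$: for each $A$, estimate $|S_A|$ within $\delta f$ with probability at least $1-\delta$.

## 3 The Estimators for Sparse Data

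### 3.1 Correlating Two Batches

**Lemma 2.** *If $f\le D^{3/4}$ and $D$ is sufficiently large, Algorithm 1 with a suitable constant $\eta$ solves the union task using $k=O(\sqrt D)$.*

*Proof.* Take $\eta\le1/16$, and take $D$ large enough that $\eta D/f\ge1$. Then $2\eta D/f\le L\le4\eta D/f$. Let $p$ be the probability that the bits indexed by $A$ agree. By (3), $p\ge2^{-m-1}$.

Suppose $x\in S_i$ for some $i\in A$. The indicator in Step 1 can equal 1 only if $x$ and another element of $S_i$ both have positions below $L$. This has probability at most $(L/D)(2fL/D)\le8\eta L/D$. Therefore

$$p-16\eta\le EV(x)\le p\qquad(x\in S_A).$$

The coordinates of $V$ always sum to zero, and by symmetry $EV$ is constant outside $S_A$. That constant is thus $O(r)$, so

$$\|EV\|^2=p^2|S_A|+O\big((\eta+r)f\big). \tag{4}$$

Let $V^+,V^-$ be the vectors given by the formula in Step 1 for $y=1$ and $y=-1$. Since $V\in\{0,V^+,V^-\}$,

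$$VV^{\mathsf T}\preceq V^+(V^+)^{\mathsf T}+V^-(V^-)^{\mathsf T}.$$

Each of $V^\pm$ is a uniformly permuted zero-sum vector of squared norm at most $2D^2/L$. Fact A.1 gives $EVV^{\mathsf T}\preceq(8D/L)I$. Each batch average therefore has covariance at most $vI$, where $v=4f/(\eta k)$.

By independence, $\langle\bar V,\bar V'\rangle$ has mean (4) and variance at most

$$Dv^2+2v\|EV\|^2=f^2\cdot O\Big(\frac{D}{\eta^2k^2}+\frac1{\eta k}\Big).$$

Also, $\hat p$ has mean $p$ and variance at most $1/k$, and $r\le D^{-1/4}$. Choose $\eta$ small, and then choose $k/\sqrt D$ to be a large constant. Chebyshev's inequality completes the proof. ∎

### 3.2 Counting Votes

For smaller sets, we let each sample vote for some elements. We tolerate many false positives, because their expected number is known and can be subtracted.

**Lemma 3.** *For either sketch, $O\big(f\log(2+D/f^2)\big)$ samples solve the union task.*

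*Proof.* From one sample and one set $S=S_i$, we construct a set of votes $J\subseteq\Omega$ with two properties.

(a) $\Pr(x\in J)$ equals $p_1$ on $S$ and $p_0<p_1$ outside $S$. These numbers depend only on $D,f,|S|$, and $(p_1-p_0)^2/p_1=\Omega(1/f)$.

(b) For distinct $x,x'\notin S$, the indicators of $x\in J$ and $x'\in J$ have correlation $\rho$ with $|\rho|\le2/D$.

*Simhash.* Take $J=\{x:\operatorname{sign}g_x=y_i\}$. Outside $S$, the votes are independent fair coins. On $S$, the angle formula for signs of Gaussians [2] gives $p_1-1/2=\Theta(|S|^{-1/2})$.

*Minwise hashing.* Let $L=2\lfloor D/(20f)\rfloor$, so that $L\ge12$ and $0.08\le fL/D\le0.1$. Take

$$J=\{x:\pi(x)<L,\ (-1)^{\pi(x)}=y_i\},\qquad |J|=L/2.$$

An element of $S$ receives a vote if it is the only element of $S$ positioned below $L$. Thus $0.8L/D\le p_1\le L/D$, whereas $p_0\le L/(2(D-2f))\le0.6L/D$. This proves (a).

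The number of elements of $S$ positioned below $L$ has second moment at most $0.2+0.2^2<1$. With $n=D-|S|$, it follows that

$$0\le np_0(1-p_0)\big(1+(n-1)\rho\big)=\operatorname{Var}|J\setminus S|=\operatorname{Var}|J\cap S|\le1.$$

Here $np_0\ge5$ and $p_0\le1/2$. Hence $-1/(n-1)\le\rho\le0$, which proves (b).

*The estimator.* Use a separate batch of $k$ samples for each $S_i$. Let $T_i(x)$ indicate that $x$ receives at least $k(p_0+p_1)/2$ votes in batch $i$. By (a) and the Chernoff bound,

$$\Pr\big(T_i(x)\ne1_{S_i}(x)\big)\le\gamma,\qquad\gamma=e^{-\Omega(k/f)}.$$

For $x\notin S_i$, the mean $\beta_i=ET_i(x)$ is a known binomial tail.

Expand the threshold function in the orthonormal product basis for $k$ Bernoulli$(p_0)$ variables, with coefficients $\alpha_U$, $U\subseteq[k]$. This is the tensorization argument of Witsenhausen [13]. For distinct $x,x'\notin S_i$, it gives

$$|\operatorname{Cov}(T_i(x),T_i(x'))|=\Big|\sum_{U\ne\emptyset}\rho^{|U|}\alpha_U^2\Big|\le|\rho|\operatorname{Var}T_i(x)\le2\gamma/D.$$

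Put $T(x)=1-\prod_{i\in A}(1-T_i(x))$ and $\beta=1-\prod_{i\in A}(1-\beta_i)\le m\gamma$. Estimate $|S_A|$ by $\sum_x(T(x)-\beta)$.

The terms with $x\in S_A$ sum to $|S_A|$, up to an error whose expected absolute value is $O(f\gamma)$. The other terms have mean zero and variance at most $m\gamma$. The batches are independent, so telescoping the products bounds the covariance of two such terms by $2m\gamma/D$. Their sum therefore has variance at most $3mD\gamma$.

It suffices to make $\gamma$ a small constant times $\min\{1,f^2/D\}$. The stated sample size achieves this. ∎

## 4 The Estimators for Dense Data

**Lemma 4.** *If $f\ge D^{3/4}$ and $D$ is sufficiently large, then $O(r^{-2})$ samples of 1-bit minwise hashing solve the union task, without using the seeds.*

*Proof.* Draw $x_0,x_1,\dots$ independently and uniformly from $\Omega$, and let $\pi$ rank the elements by first appearance. Let $z_i'$ be the first index $t$ with $x_t\in S_i$. Then $z_i=z_i'$ for all $i$, unless a repetition occurs before all the sets have been hit. That event has probability at most

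$$\sum_{t\ge0}m(1-r)^t\,\frac tD\le\frac m{r^2D}\le mrD^{-1/4}.$$

The indices $z_i'$, $i\in A$, are all odd exactly when $x_0\notin S_A$ and the corresponding indices for the shifted sequence are all even. Therefore

$$\Pr(\text{all }z_i'\text{ odd})=(1-u_A)\Pr(\text{all }z_i'\text{ even}).$$

Using (3), we obtain

$$u_A=1-\frac{\Pr(z_i\text{ odd for all }i\in A)}{\Pr(z_i\text{ even for all }i\in A)}+O(rD^{-1/4}).$$

Replace the two probabilities by their empirical frequencies. By (3), this adds an error of $O(k^{-1/2})$ with probability $1-\delta$. The total error is below $\delta r$ when $kr^2$ is a large constant. ∎

**Lemma 5.** *If $m=3$ and $f\ge\sqrt D$, then $k_{\rm sim}=O((Df)^{1/3})$.*

*Proof.* Let $\kappa=E|N(0,1)|$. The vector $\kappa^{-1}\sqrt{f_i}\,y_ig$ has mean $1_{S_i}$ and second moment matrix $\kappa^{-2}f_iI\preceq4fI$. Average it over a separate batch of $k$ samples for each $i$. The averages are $1_{S_i}+\xi_i$, where the $\xi_i$ are independent and centered, with covariances $\Sigma_i\preceq vI$ for $v=4f/k$.

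For $|A|\in\{2,3\}$, the sum $\sum_x\prod_{i\in A}(1_{S_i}(x)+\xi_i(x))$ is an unbiased estimate of $|\bigcap_{i\in A}S_i|$. Expand the product. The term whose noise factors are indexed by a nonempty $U\subseteq A$ has variance

$$\sum_{x,x'\in T}\ \prod_{i\in U}\Sigma_i(x,x')\le|T|v^{|U|},\qquad T=\bigcap_{i\in A\setminus U}S_i,$$

where $T=\Omega$ if $U=A$. For $|U|=1$, this is the bound $\Sigma_i\preceq vI$. For $|U|\ge2$, apply Cauchy–Schwarz to two factors, whose $T\times T$ submatrices have norm at most $v\sqrt{|T|}$. Bound any third factor by $v$.

The total variance is $O(fv+Dv^2+Dv^3)$. Take $k\ge C(Df)^{1/3}\ge C\sqrt D$, with $C\ge1$. Then the variance is $O(f^2/C)$. For large $C$, these intersection estimates and the known $f_i$ solve the union task by inclusion–exclusion. ∎

Lemma 3 gives the first row of Table 1, and it also covers all bounded $D$. Lemmas 2, 4 and 5 give the remaining entries. This proves the upper bounds in Theorems 1 and 2.

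## 5 The Lower Bound for 1-Bit Minwise Hashing

The *type* of an element is the set of indices $i$ for which it lies in $S_i$. We use two configurations of three sets.

- **Configuration 0** has $f$ elements of each type $\{1,2\},\{1,3\},\{2,3\}$. Its resemblance is $0$.
- **Configuration 1** has $f$ elements of each type $\{1\},\{2\},\{3\},\{1,2,3\}$. Its resemblance is $1/4$.

In both, every set has size $2f$ and every pair shares $f$ elements. For $m>3$, let the additional sets equal $S_3$. This preserves $R$ and adds no information.

An accurate estimator distinguishes the two configurations, however their elements are placed. It thus suffices to place the elements at random so that the two laws of the observations have total variation distance (TV) below $1/3$.

### 5.1 The Bits Alone

Let $q_\theta$ be the law of $y=(y_1,y_2,y_3)$ in configuration $\theta$. Then

$$q_\theta(y)=\tfrac18\sum_{A\subseteq[3]}\mu_A\prod_{i\in A}y_i.$$

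Every pair has resemblance $1/3$, and $y_1y_2+y_1y_3+y_2y_3\ge-1$. Lemma 1 gives

$$q_\theta(y)\ge\tfrac18\big(\tfrac23-19r\big)\ge\tfrac1{16}. \tag{5}$$

The moments of order at most two agree in the two configurations. The third moments are at most $3r$ and $4r$ in absolute value. Hence $|q_0(y)-q_1(y)|\le r$, and $\mathrm{KL}(q_0\|q_1)\le\chi^2(q_0\|q_1)\le128r^2$. By Pinsker's inequality,

$$\mathrm{TV}(q_0^{\otimes k},q_1^{\otimes k})\le8r\sqrt k. \tag{6}$$

In particular, an estimator that ignores the seeds needs $\Omega(r^{-2})$ samples. This is a quantitative form of the observation in [9].

### 5.2 Adding the Seeds

Place configuration $\theta$ uniformly at random in $\Omega$. Let $P_\theta$ be the joint law of the $k$ permutations and the bits. Let $P_\theta^*$ be the law under which the bits are instead drawn from $q_\theta^{\otimes k}$, independently of the permutations.

**Lemma 6.** $\displaystyle 1+\chi^2(P_\theta\|P^*_\theta)\le\exp\Big(10\,\frac{f^2}{D}\big(e^{48k/f}-1\big)^2\Big).$

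*Proof.* For placements $\tau,\tau'$, define

$$K(\tau,\tau')=E_\pi\frac{1\{y(\tau,\pi)=y(\tau',\pi)\}}{q_\theta(y(\tau,\pi))}.$$

Expanding the square of the likelihood ratio gives $1+\chi^2=EK(\tau,\tau')^k$, where $\tau,\tau'$ are independent. Fix $\tau$. For every fixed $\pi$, the vector $y(\tau',\pi)$ has law $q_\theta$, so $E_{\tau'}K=1$.

We need two properties of a transposition of $x,x'\in\Omega$ applied to $\tau'$.

1. It changes $K$ by at most $h=48/f$. Indeed, it replaces at most one element of each set, which changes that set's minimum with probability at most $2/(2f+1)\le1/f$. There are three sets, and (5) bounds the integrand by 16.
2. It leaves $K$ unchanged if $x,x'$ both lie outside the union $U$ of the sets in $\tau$. In that case the transposition fixes $\tau$, and $K$ is invariant when both arguments are relabeled together.

Generate $\tau'$ by placing its at most $4f$ elements one at a time, each at a uniform unoccupied location. Consider the Doob martingale of $K$. At any step, transposing two available locations matches their possible completions bijectively.

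By property 1, the conditional expectations at the available locations differ by at most $h$. By property 2, they are equal at all locations outside $U$. The next location lies in $U$ with probability at most $4f/(D-4f)\le5r$. Each martingale increment is therefore bounded by $h$ and has conditional variance at most $5rh^2$.

Applying Fact A.2 at every step gives

$$EK^k\le Ee^{k(K-1)}\le\exp\big(20fr(e^{kh}-1-kh)\big).$$

The lemma follows because $e^t-1-t\le(e^t-1)^2/2$ for $t\ge0$. ∎

*Proof of the lower bound in Theorem 1.* Suppose that $48k/f\le0.05\log(1+\sqrt D/f)$ and $8r\sqrt k\le0.1$. By concavity, $e^{48k/f}-1\le0.05\sqrt D/f$. Lemma 6 then gives

$$\mathrm{TV}(P_\theta,P_\theta^*)\le\tfrac12\sqrt{e^{0.025}-1}<0.1.$$

Together with (6), this yields $\mathrm{TV}(P_0,P_1)<0.3$. No estimator is accurate. ∎

## 6 The Lower Bound for Random Projections

We now prove Theorem 3. We may assume $k,B\ge1$. Then $D\ge f\log(D/f)\ge1/c$ and $k\le c(Df)^{1/3}\le cD^{2/3}$. In this section, $C$ denotes absolute constants, and $o(1)$ denotes quantities that tend to zero with $c$, uniformly in all other parameters.

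### 6.1 Reduction to a Function of the Overlap

Choose $f$ disjoint blocks of $d=\lfloor D/f\rfloor$ elements. Independently in each block, place one element of each type in configuration $\theta$ at uniform distinct locations.

Let $\mathcal E$ be the space of vectors that are supported on the blocks and sum to zero on each block. Its dimension is $N=f(d-1)\ge D/2$. Write $X=X_0+X_1$, where $X_0$ equals $2/d$ on the blocks and zero elsewhere. The columns of $X_1$ lie in $\mathcal E$. In both configurations, each block of $X_1$ has Gram matrix

$$\Gamma=I_3+(1-4/d)\mathbf 1\mathbf 1^{\mathsf T}.$$

Thus $W=X_1(f\Gamma)^{-1/2}$ has orthonormal columns, and its blocks satisfy $W_j^{\mathsf T}W_j=I_3/f$.

Identify $\mathcal E$ with $\mathbb R^N$. Let $G_1,G_0$ be the restrictions of $G$ to $\mathcal E$ and to its orthogonal complement. The matrix $O=(G_1G_1^{\mathsf T})^{-1/2}G_1$ consists of $k$ uniformly random orthonormal rows. It is independent of $(G_0,G_1G_1^{\mathsf T},\omega)$.

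Condition on this last triple. All bounds below are uniform in its value. Now $M=\psi(OW)$, for a function $\psi$ that is **the same in both configurations**, and the estimator sees a function of $(O,M)$.

The law $q$ of $\psi(OW)$ is the same for every fixed orthonormal $W$. Let $P^*$ be the law under which $O$ is uniform and $M\sim q$ is independent of $O$. We will show that each configuration gives a law within $0.15$ of $P^*$ in total variation.

Fix $\theta$, and let $\mathcal T_W$ be the event $\|OW\|^2\le600k/N$. The likelihood ratio with respect to $P^*$ is at least

$$\ell(O,M)=E_W\frac{1\{\psi(OW)=M\}\,1_{\mathcal T_W}}{q(M)}.$$

Since $E\|OW\|^2=3k/N$, Markov's inequality gives $E^*\ell\ge0.995$. It suffices to prove

$$E^*\ell^2\le1.01. \tag{7}$$

Indeed, the total variation distance is then at most $E^*(1-\ell)_+\le\sqrt{E^*(1-\ell)^2}\le\sqrt{0.02}<0.15$.

Let $W'$ be an independent copy of $W$, and let $Q=W^{\mathsf T}W'\in\mathbb R^{3\times3}$ be their *overlap*. Then $E^*\ell^2=EK(Q)$, where

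$$K(Q)=E_O\frac{1\{\psi(OW)=\psi(OW')\}\,1_{\mathcal T_W}1_{\mathcal T_{W'}}}{q(\psi(OW))}.$$

By rotation invariance, the right side depends only on $Q$, for any orthonormal $W,W'$. Let $Q_H$ be the overlap when $W'$ is a uniformly random orthonormal triple. In that case $\psi(OW')\sim q$ for every fixed $O$. We therefore have

$$EK(Q_H)\le1,\qquad 0\le K\le E_O\frac1{q(\psi(OW))}\le2^B. \tag{8}$$

The rest of the proof compares $Q$ with $Q_H$.

**Lemma 7.** *Let $\lambda=5000k$. If $\|Q\|,\|Q'\|\le1/2$, then $K(Q')\le e^{\lambda\|Q-Q'\|}K(Q)$.*

*Proof.* Let $Z=[OW,\ OW']$ and $\Sigma=\begin{pmatrix}I&Q\\Q^{\mathsf T}&I\end{pmatrix}$. By Fact A.3 and a linear change of variables, $Z$ has density

$$p_Q(Z)=c_{N,k}(\det\Sigma)^{-k/2}\det\big(I_k-Z\Sigma^{-1}Z^{\mathsf T}\big)^{(N-k-7)/2}$$

on the set $Z\Sigma^{-1}Z^{\mathsf T}\prec I_k$. The value $K(Q)$ is the integral of $p_Q$ against a nonnegative function that does not depend on $Q$. That function is supported on $\|Z\|^2\le1200k/N\le1/4$.

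On this support, $\|\Sigma^{-1}\|_{\rm op}\le2$ and $Z\Sigma^{-1}Z^{\mathsf T}\preceq I_k/2$. If $Q$ moves at unit speed, then $\|\dot\Sigma\|_{\rm op}\le1$. Differentiating the two determinants gives

$$\Big|\frac{d}{dt}\log p_Q(Z)\Big|\le6k+4N\|Z\|^2\le\lambda.$$

Integrate along the segment from $Q$ to $Q'$. ∎

Define $F$ on $\mathbb R^{3\times3}$ by composing $K$ with the nearest-point projection onto the ball $\|Q\|\le1/2$. This projection does not increase distances, so

$$F(w')\le e^{\lambda\|w-w'\|}F(w)\qquad\text{for all }w,w'. \tag{9}$$

### 6.2 Removing Large Overlaps

We have $Q=\sum_{j=1}^fQ_j$, where the matrices $Q_j=W_j^{\mathsf T}W_j'$ are independent. Their entries are at most $1/f$ in absolute value, and $\|Q_j\|\le\sqrt3/f$. By Fact A.1, each $Q_j$, viewed in $\mathbb R^9$, has mean zero and covariance $\sigma^2I_9$, where

$$\sigma^2=\frac1{f^2(d-1)}=\frac1{fN}.$$

If $\|Q\|>1/2$, some entry exceeds $1/6$ in absolute value. Fact A.2 and $D/f\ge125$ give

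$$\Pr(\|Q\|>1/2)\le18\exp\Big(-\frac f6\log\frac{d-1}{6e}\Big)\le18\exp\Big(-\frac f{20}\log\frac Df\Big).$$

By (8) and the assumption on $B$,

$$EK(Q)\le EF(Q)+o(1). \tag{10}$$

### 6.3 Replacing the Blocks by Gaussians

Let $\zeta_1,\dots,\zeta_f$ be independent $N(0,\sigma^2I_9)$ vectors, and let $\zeta\sim N(0,I_9/N)$ be their sum.

**Lemma 8.** $EF(Q)\le(e^{0.002}+o(1))\,EF(\zeta)$.

*Proof.* Convolve $F$ with a fixed smooth probability density, rescaled to have support in the ball of radius $0.001/\lambda$. Call the result $H$. By (9), we have $e^{-0.001}F\le H\le e^{0.001}F$, and $H$ also satisfies (9). Differentiating the smoothing density shows that the third derivatives of $H$ at $w$ are at most $C\lambda^3H(w)$ in absolute value.

For small $c$, we have $\lambda\sigma\le1$. Also $\sigma\le1/f$. Hence, for both $\xi=Q_j$ and $\xi=\zeta_j$,

$$E\big[\|\xi\|^3e^{\lambda\|\xi\|}\big]\le C\sigma^2e^{2\lambda/f}/f.$$

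The two variables have the same first and second moments. Taylor's theorem gives

$$EH(w+Q_j)\le EH(w+\zeta_j)+C\lambda^3\sigma^2e^{2\lambda/f}H(w)/f.$$

By (9) and Jensen's inequality, $EH(w+\zeta_j)\ge e^{-3\lambda\sigma}H(w)\ge e^{-3}H(w)$. So replacing $Q_j$ by $\zeta_j$ loses a factor of at most $1+C\lambda^3\sigma^2e^{2\lambda/f}/f$, for every $w$.

Replace the $f$ blocks in turn, and put $t=\lambda/f$. This gives

$$EH(Q)\le\exp\Big(C\frac{f^2}Nt^3e^{2t}\Big)EH(\zeta).$$

By the assumption on $k$ and concavity,

$$t^3e^{2t}\le(e^{2t}-1)^3\le(10^4c)^3D/f^2.$$

The exponential factor is therefore $1+o(1)$. ∎

### 6.4 Comparing with a Random Rotation

**Lemma 9.** $EF(\zeta)\le1+o(1)$.

*Proof.* Let $\mathcal B$ be the ball of radius $N^{-0.3}$. By Fact A.3, the density of $Q_H$ at $w\in\mathcal B$ is proportional to

$$\det(I-w^{\mathsf T}w)^{(N-7)/2}=\exp\big(-N\|w\|^2/2+o(1)\big).$$

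Both $Q_H$ and $\zeta$ have expected squared norm $9/N$, so each lies in $\mathcal B$ with probability $1-o(1)$. Their densities therefore have ratio $1+o(1)$ on $\mathcal B$. Since $F=K$ there, (8) gives $E[F(\zeta);\,\zeta\in\mathcal B]\le1+o(1)$.

For the remaining part, (9) and Jensen's inequality give

$$F(w)\le e^{\lambda\|w\|}F(0)\le e^{\lambda\|w\|+3\lambda/\sqrt N}EF(\zeta).$$

Use $\lambda\|w\|\le N\|w\|^2/8+2\lambda^2/N$ and $Ee^{N\|\zeta\|^2/4}=2^{9/2}$. These yield

$$E[F(\zeta);\,\zeta\notin\mathcal B]\le2^{9/2}\exp\Big(\frac{2\lambda^2}N+\frac{3\lambda}{\sqrt N}-\frac{N^{0.4}}8\Big)EF(\zeta).$$

Because $\lambda\le CN^{2/3}$, the right side is $o(1)EF(\zeta)$. As $F$ is bounded, we may rearrange to obtain the lemma. ∎

Combining (10) with Lemmas 8 and 9 proves (7) for small $c$. The laws under the two configurations are then within $0.3$ of each other, which proves Theorem 3. ∎

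For simhash, take $M$ to be the $B=3k$ signs. Since $\log(1+(D/f^2)^{1/3})\le\log(D/f)$, Theorem 3 gives the lower bound in Theorem 2.

Theorem 2 shows that the threshold on $k$ in Theorem 3 is optimal. For the threshold on $B$, note that there are $\exp(O(f\log(D/f)))$ candidate sets. The Gaussian projections of two distinct sets lie within $\eta$ of each other with probability at most $\eta$. By a union bound, one projection rounded to $O(f\log(D/f))$ bits identifies a given set with probability $0.99$.

## 7 Conclusion

With known seeds, 1-bit minwise hashing and simhash both determine 3-way resemblance. For sets of comparable known sizes and fixed accuracy, we found the optimal sample size of each sketch throughout the range (1). In the worst case they need $\Theta(D^{1/2})$ and $\Theta(D^{2/3})$ samples. The restriction $b\ge2$ in [9] can therefore be removed, but on sparse data no estimator can remove it cheaply.

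**Future work:** We have not determined the dependence on $\varepsilon$ as $\varepsilon\to0$, nor the optimal sample size of simhash for more than three sets.

## A Review of Three Standard Facts

**Fact A.1.** Let $v,v'\in\mathbb R^n$ have coordinate sum zero, and let $P$ be a uniform permutation matrix. Then $EPv=0$ and

$$E(Pv)(Pv')^{\mathsf T}=\frac{\langle v,v'\rangle}{n-1}\Big(I-\frac{\mathbf 1\mathbf 1^{\mathsf T}}n\Big).$$

The matrix on the left is invariant under permutations, annihilates $\mathbf 1$, and has trace $\langle v,v'\rangle$. These properties determine it.

**Fact A.2 (Bennett [14]).** If $E\xi=0$, $|\xi|\le h$ and $E\xi^2\le v$, then for $t\ge0$,

$$Ee^{t\xi}\le\exp\big(vh^{-2}(e^{th}-1-th)\big).$$

Consequently, a sum of independent such variables with total variance $v$ exceeds $a>0$ with probability at most $\exp\big(-\frac ah\log\frac{ah}{ev}\big)$.

**Fact A.3 ([5, Chapter 7]).** If $a+b\le N$, an $a\times b$ block $Z$ of a uniformly random $N\times N$ orthogonal matrix has density proportional to $\det(I-Z^{\mathsf T}Z)^{(N-a-b-1)/2}$ on the set $Z^{\mathsf T}Z\prec I$.
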